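# The Asymptotic Regret of Thompson Sampling on Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling is widely used in problems where the arms share a linear parameter. Its asymptotic regret is known exactly for independent arms. For linear bandits, it is known that the regret can be far from optimal, but not what it is. In this paper, we answer this question for the unmodified Gaussian algorithm on finite arm sets, under bandit or semi-bandit feedback. Our tool is the least-norm poisoning of the collected data. We show that the algorithm equalizes the costs of attacking the arms that it explores, and that this forces its exploration towards a D-optimal design. The sum of the squared gaps is $(2k+o(1))\log T$, almost surely and in expectation, where $k$ is the number of dimensions that the optimal arms do not measure. No consistent algorithm does better on any Gaussian instance. The ordinary regret is at most $(2k/\Delta_{\min}+o(1))\log T$, and we give its exact constant whenever the design is unique, which holds for almost every linear bandit.

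## 1 Introduction

Thompson Sampling (Thompson, 1933) draws a parameter from the posterior and pulls the arm that is best for the draw. For independent arms, its regret on a fixed instance is understood to the leading constant and meets the bound of Lai & Robbins (1985); see Kaufmann et al. (2012) and Korda et al. (2013). In recommendation, routing and matching, however, the arms share a parameter, and a pull of one arm is informative about the others. Much less is known about how the algorithm distributes its exploration in such problems.

For linear bandits, the standard frequentist guarantees inflate the posterior variance by a factor that grows with the dimension (Agrawal & Goyal, 2013b; Abeille & Lazaric, 2017). Without inflation, the regret can be linear for an exponentially long time (Hamidi & Bayati, 2020), although smooth and strongly convex arm sets are benign (Abeille et al., 2025). On a fixed instance, Gopalan et al. (2014) prove a high-probability logarithmic upper bound for finitely supported priors. Lattimore & Szepesvári (2017) identify the best constant that a consistent algorithm can achieve, and argue by example that optimism and Thompson Sampling can miss it by an arbitrary factor. To our knowledge, the constant that Thompson Sampling does achieve has remained open.

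A similar gap exists for combinatorial semi-bandits with $d$ independent items and at most $m$ items per arm. The leading term of the regret is $O(d\log^2m\cdot\log T/\Delta_{\min})$ for an optimistic algorithm (Degenne & Perchet, 2016) and for Thompson Sampling (Perrault et al., 2020). Zhang & Combes (2024) obtain polynomial lower-order terms for a variant of Thompson Sampling, still with a logarithmic factor in $m$ in the leading term. The known lower bounds have no such factor, and these analyses do not decide whether the algorithm pays it.

We address both questions with an idea from the study of data poisoning. Liu & Shroff (2019), following Ma et al. (2018), measure the stability of a bandit decision by the smallest $\ell^2$ change of the rewards that overturns it. For Thompson Sampling, they bound the probability of a decision by pairwise Gaussian comparisons. We apply these two devices when no attacker is present. Our contributions are as follows.

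1. We show that the noise of an entire infinite run acts as a small perturbation plus an offline attack of bounded cost, and that this cost has the exponential moment needed to control under-exploration. It follows that the uninflated algorithm has logarithmic expected regret on every instance.
2. We show that the algorithm explores an arm only while the squared cost of promoting it is about $2\log t$. We deduce that its exploration converges to the set of D-optimal designs for the gap-normalized arms. This gives the exact regret constant when the design is unique. It also gives the sharp general bounds $2(d-1)/\Delta_{\min}$ for linear bandits with a nonzero optimal arm, and $2(d-m)/\Delta_{\min}$ for semi-bandits whose optimal arm has $m$ items.
3. We prove that Thompson Sampling is asymptotically optimal for the sum of squared gaps on every Gaussian instance with unique optimal arms. We also show that UCB solves the same design problem, and that the usual least-squares confidence sets are asymptotically exact under Thompson Sampling.

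Several other lines of work are related. Laws of large numbers for pull counts are known for independent arms (Fan & Glynn, 2022; Khamaru & Zhang, 2024), and the design matrix of LinUCB has been described on the unit ball (Fan et al., 2025). Repeatedly measuring the point of largest variance is the algorithm of Wynn (1970) for D-optimal design, and Pronzato (2000) connects D-optimality to optimization with a variance bonus. Squared regret appears in the Bayesian analysis of Russo & Van Roy (2016), and Qu et al. (2025) propose it as a way to interpret Thompson Sampling. Our optimality result is an exact frequentist counterpart of that view.

Section 2 describes the model. Section 3 relates offline attacks to exploration, and Section 4 derives the asymptotic regret. Section 5 evaluates the constants on examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Formulation

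There are $K$ arms. Arm $a$ has a known feature $x_a\in\mathbb R^d$ and expected reward $\mu_a=\langle\theta,x_a\rangle$, where $\theta\in\mathbb R^d$ is fixed and unknown. To cover contextual problems, we let the arms be partitioned into *menus*. In each round, a menu is drawn independently from a fixed distribution, and the learner pulls an arm $a_t$ from it. Every menu has probability at least $q>0$. A single menu gives the ordinary linear bandit.

The gap $\Delta_a$ is the largest expected reward in the menu of $a$, minus $\mu_a$. Let $\mathcal B$ be the set of arms with positive gap, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme gaps in $\mathcal B$. Let $N_a(t)$ count the pulls of $a$ in the first $t$ rounds. The regret and the (random) *squared regret* are

$$
R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t},\qquad U_T=\sum_{t=1}^T\Delta_{a_t}^2 .
$$

Unless stated otherwise, each menu has a unique optimal arm. For $a\in\mathcal B$, we write $b(a)$ for the optimal arm in its menu and set $u_a=x_{b(a)}-x_a$. All limits are taken with the instance fixed. We write $\|v\|_V^2=v^\top Vv$, and $\Phi$ is the standard Gaussian distribution function.

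### 2.1 Feedback models

A *measurement* of a vector $o$ returns $\langle\theta,o\rangle$ plus noise. We consider two models.

* **Bandit feedback.** A pull of $a$ measures $x_a$. We set $H_a=x_ax_a^\top$.
* **Semi-bandit feedback.** Here $x_a\in\{0,1\}^d$, and a pull of $a$ measures each basis vector $e_i$ with $x_a(i)=1$. We set $H_a=\operatorname{diag}(x_a)$.

The finite set $\mathcal O$ of vectors that can be measured is assumed to span $\mathbb R^d$. Each $o\in\mathcal O$ has an i.i.d. sequence of zero-mean, $1$-subGaussian noise variables, and its $n$-th measurement uses the $n$-th variable. These sequences are independent of each other, of the menus and of the learner's randomness.

Let $S$ be the common null space of the matrices $H_b$ of the optimal arms, and let

$$k=\dim S .$$

Directions in $S$ can be learned only by pulling suboptimal arms. With one menu, $k=d-1$ under bandit feedback if the optimal feature is nonzero. Under semi-bandit feedback, $k=d-m$ if the optimal arm has $m$ items. In Section 4 we assume $k\ge1$.

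### 2.2 Thompson Sampling

The algorithm uses the prior $\mathcal N(0,\lambda^{-1}I)$, for any $\lambda>0$, and a Gaussian likelihood of unit variance. Its posterior after $t$ rounds is $\mathcal N(\hat\theta_t,V_t^{-1})$, where

$$
V_t=\lambda I+\sum_aN_a(t)H_a
$$

and $\hat\theta_t$ is the ridge estimate. In round $t+1$, it draws $\tilde\theta_{t+1}$ from this posterior and pulls an arm of the current menu that maximizes $\langle\tilde\theta_{t+1},x_a\rangle$. There is no inflation and no forced exploration. If the noise is $\sigma$-subGaussian and the likelihood has variance $\sigma^2$, rescaling multiplies all our regret constants by $\sigma^2$.

In both feedback models,

$$
\|x_a\|_{V_t^{-1}}^2=\operatorname{tr}(V_t^{-1}H_a)\le d/N_a(t). \tag{1}
$$

Under semi-bandit feedback, the equality holds because $V_t$ is diagonal. The inequality follows from $N_a(t)H_a\preceq V_t$.

## 3 Offline Attacks and Exploration

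In this section, we describe the behavior of the algorithm through the attacks that could be made on its data. Regard the prior as $d$ additional measurements, of the vectors $\sqrt\lambda e_i$, each with value zero. Stack all measured vectors as the rows of $X$ and all values in $\vec y$. Then $V_t=X^\top X$ and $\hat\theta_t=V_t^{-1}X^\top\vec y$. An offline attack replaces $\vec y$ by $\vec y+\vec\epsilon$, at cost $\|\vec\epsilon\|_2$.

### 3.1 The cost of promoting an arm

The cheapest attack that makes $a\in\mathcal B$ look as good as $b(a)$ solves

$$
P_a:\quad\min_{\vec\epsilon}\ \|\vec\epsilon\|_2^2\qquad\text{s.t.}\quad\big\langle V_t^{-1}X^\top(\vec y+\vec\epsilon),\,u_a\big\rangle\le0 .
$$

This is the quadratic program of Liu & Shroff (2019), for a linear model and a single comparison. Define

$$
z_a(t)=\frac{\langle\hat\theta_t,u_a\rangle}{\|u_a\|_{V_t^{-1}}},
$$

and let $\mathcal F_t$ be the history of the first $t$ rounds.

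**Proposition 1.** *The least cost of moving $\hat\theta_t$ by a vector $v$ is $\|v\|_{V_t}$. For $a\in\mathcal B$, the value of $P_a$ is $([z_a(t)]^+)^2$, and*

$$
\mathbb P(a_{t+1}=a\mid\mathcal F_t)\le\Phi(-z_a(t))\le q^{-1}\,\mathbb P(a_{t+1}\in\mathcal B\mid\mathcal F_t). \tag{2}
$$

The proof is in Appendix A.1. Inequality (2) suggests that an arm is explored until its squared attack cost reaches $2\log t$. Before making this precise, we must control the runs in which early noise hides the optimal arm.

### 3.2 Noise as an offline attack

The usual confidence ellipsoid has squared radius of order $\log\det V_t$. It guarantees only a polynomially small probability of pulling the optimal arm, which is too weak for our purpose. We instead treat the large part of the noise as the work of an attacker.

**Lemma 1.** *There is a constant $\kappa$, depending only on $\mathcal O$, with the following property. For each $\zeta>0$, there is a random variable $Z\ge0$, determined by the noise sequences, such that $\mathbb E[(1+Z)e^Z]<\infty$ and, for every sequence of pulls and every $t$, some $\theta_t'$ satisfies*

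$$
\|\theta_t'-\theta\|_2\le\kappa\zeta,\qquad\|\hat\theta_t-\theta_t'\|_{V_t}^2\le2Z .
$$

The proof is in Appendix A.2. By Proposition 1, the data are always within squared attack cost $2Z$ of data that give an accurate estimate. After an attack of this cost, Thompson Sampling still pulls an optimal arm with probability of order $e^{-Z}$, so the waiting time is integrable. Bounding the inverse of this probability is the strategy of Agrawal & Goyal (2013a) for independent arms. Lemma 1 makes it available for correlated arms.

**Theorem 1.** *Let $\theta$ be arbitrary, with ties among optimal arms allowed. There are a constant $C$ and a random variable $\Xi\ge0$ with $\mathbb E\,\Xi<\infty$ such that Thompson Sampling satisfies*

$$
N_a(t)\le C\log t+\Xi\qquad\text{for all }t\ge1\text{ and }a\in\mathcal B .
$$

The proof is in Appendix A.3. The constant $C$ is not sharp. What matters is that $\Xi$ does not depend on $t$, so that almost sure limits of $N_a(t)/\log t$ also hold in expectation.

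### 3.3 Equalization of the attack costs

**Proposition 2.** *Under Thompson Sampling, almost surely, every $a\in\mathcal B$ satisfies $\langle\hat\theta_t,u_a\rangle\to\Delta_a$ and*

$$
\liminf_{t\to\infty}\frac{z_a(t)^2}{2\log t}\ge1 .
$$

*If $a$ is pulled infinitely often, this ratio tends to $1$ along the times $t$ with $a_{t+1}=a$.*

The proof is in Appendix A.4. Thus, up to a factor $1+o(1)$, every exploratory pull goes to an arm that is cheapest to promote.

## 4 Asymptotic Regret

A pull raises the attack costs of many arms at once, so Proposition 2 does not directly determine the pull counts. In this section, we show that it determines the limiting design.

### 4.1 The limiting design

Let $\bar x$ be the orthogonal projection of $x$ onto $S$. For a symmetric matrix $H$, let $\bar H$ be the restriction of its quadratic form to $S$. For a probability vector $\pi$ on $\mathcal B$, define

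$$
Y_a=\frac{\bar H_a}{\Delta_a^2},\qquad M(\pi)=\sum_{a\in\mathcal B}\pi(a)Y_a,\qquad c(\pi)=2k\sum_{a\in\mathcal B}\frac{\pi(a)}{\Delta_a}.
$$

Let $\Pi^*$ be the set of solutions of the D-optimal design problem

$$
\max_\pi\ \log\det M(\pi).
$$

The maximum is finite because $\mathcal O$ spans $\mathbb R^d$. By strict concavity, all solutions have the same matrix $M^*\succ0$. The first-order condition (Kiefer & Wolfowitz, 1960) says that $\pi\in\Pi^*$ if and only if $M(\pi)\succ0$ and

$$
\operatorname{tr}\big(M(\pi)^{-1}Y_a\big)\le k\quad\text{for all }a\in\mathcal B,\text{ with equality when }\pi(a)>0 . \tag{3}
$$

The *empirical design* of a run is $\pi_t(a)=N_a(t)\Delta_a^2/U_t$. It satisfies $\bar V_t=\lambda I+U_tM(\pi_t)$. Our first lemma removes the directions measured by the optimal arms.

**Lemma 2.** *Suppose that $N_a(t)=O(\log t)$ for all $a\in\mathcal B$, and $\liminf N_b(t)/t>0$ for all optimal arms $b$. Then, for $a\in\mathcal B$, both $\|u_a\|^2_{V_t^{-1}}$ and $\|x_a\|^2_{V_t^{-1}}$ equal*

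$$
\Delta_a^2\operatorname{tr}(\bar V_t^{-1}Y_a)+O(t^{-1}\log^2t).
$$

For $\beta>0$, call a sequence of pulls *$\beta$-balanced* if every $a\in\mathcal B$ satisfies the following two conditions.

* **(B1)** $\limsup_t\ \beta\log t\cdot\operatorname{tr}(\bar V_t^{-1}Y_a)\le1$.
* **(B2)** If $a$ is pulled infinitely often, then $\beta\log t\cdot\operatorname{tr}(\bar V_t^{-1}Y_a)\to1$ along the times with $a_{t+1}=a$.

**Lemma 3.** *Every $\beta$-balanced sequence satisfies $U_T/\log T\to\beta k$ and $\operatorname{dist}(\pi_T,\Pi^*)\to0$.*

Both lemmas are deterministic, and they are proved in Appendices B.1 and B.2. They lead to our main result.

**Theorem 2.** *Thompson Sampling satisfies the following.*

1. *Almost surely, $\operatorname{dist}(\pi_T,\Pi^*)\to0$ and $\bar V_T/\log T\to2kM^*$.*
2. *Almost surely and in $L^1$,*
$$
\frac1{\log T}\sum_{t=1}^T\Delta_{a_t}^2\longrightarrow2k .
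$$
3. *The regret obeys*
$$
\min_{\pi\in\Pi^*}c(\pi)\le\liminf_{T\to\infty}\frac{R(T)}{\log T}\le\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\max_{\pi\in\Pi^*}c(\pi)\le\frac{2k}{\Delta_{\min}} .
$$

*In particular, if $\Pi^*=\{\pi^*\}$, then $N_a(T)/\log T\to2k\pi^*(a)/\Delta_a^2$ almost surely and in $L^1$ for each $a\in\mathcal B$, and*

$$
\lim_{T\to\infty}\frac{R(T)}{\log T}=2k\sum_{a\in\mathcal B}\frac{\pi^*(a)}{\Delta_a}.
$$

The proof is in Appendix B.3. The limit in part 2 depends on the instance only through $k$. For semi-bandits, part 3 shows that the leading term has no factor that grows with $m$. The next result shows that a unique design is the typical case.

**Proposition 3.** *Consider bandit feedback and fix $\theta\ne0$. For Lebesgue-almost every choice of the features for which $k\ge1$, the set $\Pi^*$ is a single point.*

The proof is in Appendix B.4.

### 4.2 Optimality for squared regret

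An algorithm is *consistent* if $R(T)=o(T^p)$ for every $p>0$ and every $\theta$. Thompson Sampling is consistent by Theorem 1.

**Theorem 3.** *Suppose that the noise is standard Gaussian. On every instance with unique optimal arms, every consistent algorithm satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E\,U_T}{\log T}\ge2k,\qquad\text{and hence}\qquad\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{2k}{\Delta_{\max}} .
$$

The proof is in Appendix B.5. It derives the known information constraints (Graves & Lai, 1997; Lattimore & Szepesvári, 2017) and sums them with a trace identity.

Theorems 2 and 3 explain both the success and the failure of Thompson Sampling. The algorithm gathers the necessary information at the least possible price when a pull costs $\Delta_a^2$. For independent arms, no arm can substitute for another, so the prices do not affect the allocation. In general they do, and the ordinary regret is asymptotically within a factor $\Delta_{\max}/\Delta_{\min}$ of the optimum. Section 5 shows that this factor is tight.

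### 4.3 Beyond Thompson Sampling: UCB

Consider the algorithm that, in round $t+1$, maximizes $\langle\hat\theta_t,x_a\rangle+\omega_t\|x_a\|_{V_t^{-1}}$ over the menu. This is the index of LinUCB (Abbasi-Yadkori et al., 2011) under bandit feedback, and a regularized form of the index of ESCB (Combes et al., 2015) under semi-bandit feedback.

**Theorem 4.** *Suppose that $\omega_t\ge0$ and $\omega_t^2/\log t\to\beta\in(0,\infty)$. Then, almost surely, $U_T/\log T\to\beta k$ and $\operatorname{dist}(\pi_T,\Pi^*)\to0$.*

The proof is in Appendix B.6. The width of the bonus changes the amount of exploration but leaves the design problem unchanged.

### 4.4 Inference from the collected data

Least-squares estimates need not be asymptotically normal when the data are collected adaptively. Theorem 2 supplies the kind of stability under which Lai & Wei (1982) recover normality. Uniqueness of the design is not needed, since $M^*$ is always unique.

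**Theorem 5.** *Suppose that the noise is standard Gaussian. Under Thompson Sampling, for every fixed $v\ne0$,*

$$
\|\hat\theta_T-\theta\|_{V_T}^2\Rightarrow\chi^2_d,\qquad\frac{\langle\hat\theta_T-\theta,v\rangle}{\|v\|_{V_T^{-1}}}\Rightarrow\mathcal N(0,1).
$$

The proof is in Appendix B.7.

## 5 Numerical Examples

We evaluate the constant of Theorem 2 on four instances with a single menu. These are exact calculations from (3), not simulations.

### 5.1 Bandit feedback

**Independent arms.** For $d$ orthonormal arms, $k=d-1$ and the optimal design is uniform. The constant is $\sum_{a\in\mathcal B}2/\Delta_a$, which recovers the classical result. With equal gaps, it equals $2k/\Delta_{\min}$. By Theorem 3, no consistent algorithm has a better general bound in terms of $k$ and $\Delta_{\min}$.

**Shared exploration.** Let $\theta=(1,0,0)$, with optimal feature $(1,0,0)$. Add the three arms

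$$
\big(1-\Delta_j,\ \Delta_j\cos(j\pi/3),\ \Delta_j\sin(j\pi/3)\big),\qquad j=0,1,2.
$$

The uniform design has $M=I/2$ and satisfies (3). It is unique because the three matrices $Y_j$ are linearly independent. The constant is $\frac43\sum_j1/\Delta_j$, which is two thirds of the value for independent arms with the same gaps.

**A sharp transition.** Following Lattimore & Szepesvári (2017), take $\theta=(1,0)$ and the arms $(1,0)$, $(0,1)$ and $(1-\varepsilon,\gamma\varepsilon)$, where $0<\varepsilon<1$ and $\gamma>0$. Here $k=1$, and the two suboptimal arms have $Y=1$ and $Y=\gamma^2$. Hence

$$
\lim_{T\to\infty}\frac{R(T)}{\log T}=\begin{cases}2,&\gamma<1,\\ 2/\varepsilon,&\gamma>1.\end{cases}
$$

For Gaussian noise and $1<\gamma^2\le1/\varepsilon$, their optimal constant is $2\gamma^2$, attained by exploring with $(0,1)$ alone. As $\gamma\downarrow1$, the ratio of the two constants tends to $1/\varepsilon=\Delta_{\max}/\Delta_{\min}$.

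### 5.2 Semi-bandit feedback

Let the arms be the perfect matchings of the complete $n\times n$ bipartite graph. Diagonal edges have mean $1$ and all other edges have mean $0$, so $k=n(n-1)$. The uniform design on transpositions has $M=I/(2k)$. A permutation that moves $j\ge2$ points has gap $j$ and $\operatorname{tr}(M^{-1}Y_a)=2k/j$. By (3), this design is optimal, and every optimal design is supported on transpositions. Therefore

$$
R(T)=(n(n-1)+o(1))\log T .
$$

The general bound of Perrault et al. (2020) has a leading term of order $n^2\log^2n\cdot\log T$ on this instance.

## 6 Conclusion

We used least-norm data poisoning to determine how Thompson Sampling explores a linear bandit or a semi-bandit. The algorithm equalizes attack costs, converges to the D-optimal designs, and is asymptotically optimal for squared regret. Its ordinary regret constant is obtained from a convex program.

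Our results are asymptotic. The bound on $\mathbb E\,\Xi$ is exponential in $|\mathcal O|$, so they do not replace finite-time guarantees, and they are compatible with the long transients found by Hamidi & Bayati (2020). When $c(\pi)$ is not constant on $\Pi^*$, we determine the squared regret exactly but only confine the ordinary regret to an interval.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *AISTATS*, 2017.

Abeille, M., Janz, D., and Pike-Burke, C. When and why randomised exploration works (in linear bandits). *ALT*, 2025.

Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013a.

Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013b.

Ben-Tal, A. and Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 1990.

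Combes, R., Talebi, M. S., Proutiere, A., and Lelarge, M. Combinatorial bandits revisited. *NeurIPS*, 2015.

Degenne, R. and Perchet, V. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.

Fan, L. and Glynn, P. W. The typical behavior of bandit algorithms. arXiv preprint, 2022.

Fan, W., Tan, K., and Wei, Y. Statistical inference under adaptive sampling with LinUCB. arXiv preprint, 2025.

Gopalan, A., Mannor, S., and Mansour, Y. Thompson sampling for complex online problems. *ICML*, 2014.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Hamidi, N. and Bayati, M. On frequentist regret of linear Thompson sampling. arXiv preprint, 2020.

Kaufmann, E., Korda, N., and Munos, R. Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*, 2012.

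Khamaru, K. and Zhang, C.-H. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Korda, N., Kaufmann, E., and Munos, R. Thompson sampling for 1-dimensional exponential family bandits. *NeurIPS*, 2013.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

Liu, F. and Shroff, N. Data poisoning attacks on stochastic bandits. *ICML*, 2019.

Ma, Y., Jun, K.-S., Li, L., and Zhu, X. Data poisoning attacks in contextual bandits. arXiv:1808.05760, 2018.

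Perrault, P., Boursier, E., Perchet, V., and Valko, M. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. *NeurIPS*, 2020.

Pronzato, L. Adaptive optimization and D-optimum experimental design. *Annals of Statistics*, 2000.

Qu, Y., Namkoong, H., and Zeevi, A. A broader view of Thompson sampling. arXiv preprint, 2025.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Thompson, W. R. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Wynn, H. P. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.

Zhang, R. and Combes, R. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

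## A Details on attacks and exploration

### A.1 Proof of Proposition 1

An attack $\vec\epsilon$ moves the estimate by $v=V_t^{-1}X^\top\vec\epsilon$. Since $XV_t^{-1}X^\top$ is an orthogonal projection,

$$
\|v\|_{V_t}^2=\vec\epsilon^{\,\top}XV_t^{-1}X^\top\vec\epsilon\le\|\vec\epsilon\|_2^2 .
$$

The attack $\vec\epsilon=Xv$ produces the shift $v$ and attains equality. The value of $P_a$ then follows from the Cauchy–Schwarz inequality, with the optimal shift proportional to $-V_t^{-1}u_a$.

Given $\mathcal F_t$, the variable $\langle\tilde\theta_{t+1},u_a\rangle$ is a nondegenerate Gaussian, negative with probability $\Phi(-z_a(t))$. A pull of $a$ requires it to be nonpositive, which gives the first inequality in (2). If it is negative and the menu of $a$ is drawn, then $b(a)$ is not pulled. These two events are conditionally independent, which gives the second inequality. ∎

### A.2 Proof of Lemma 1

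**Weighted least squares.** We first recall a classical fact (see Ben-Tal & Teboulle, 1990). Let $A$ be a fixed matrix with $d$ columns, and let $W$ be a nonnegative diagonal matrix such that $A^\top WA$ is invertible. Cramer's rule and the Cauchy–Binet formula give, for every vector $f$,

$$
(A^\top WA)^{-1}A^\top Wf=\frac{\sum_Jw_J(\det A_J)^2\,A_J^{-1}f_J}{\sum_Jw_J(\det A_J)^2}.
$$

Here $J$ ranges over the sets of $d$ rows with $\det A_J\ne0$, and $w_J$ is the product of their weights. The right side is a convex combination of the vectors $A_J^{-1}f_J$. Its norm is therefore at most $\kappa\|f\|_\infty$, where $\kappa$ does not depend on $W$. We take the rows of $A$ to be the elements of $\mathcal O$, followed by $e_1,\dots,e_d$.

**The decomposition.** Let $\xi_o(n)$ be the mean of the first $n$ noise variables of $o$, with $\xi_o(0)=0$. Define

$$
Z_o=\sup_{n\ge1}\frac n2\big([\,|\xi_o(n)|-\zeta\,]^+\big)^2,\qquad Z=\frac\lambda2\|\theta\|_2^2+\sum_{o\in\mathcal O}Z_o .
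$$

Fix $t$. Let $n_o$ be the number of measurements of $o$ so far, let $\xi_o=\xi_o(n_o)$, and let $\xi_o'$ be $\xi_o$ clipped to $[-\zeta,\zeta]$. We have

$$
\hat\theta_t=\theta+V_t^{-1}\Big(\sum_on_o\xi_o\,o-\lambda\theta\Big),
$$

and we set

$$
\theta_t'=\theta+V_t^{-1}\sum_on_o\xi_o'\,o .
$$

Apply the fact above with weights $n_o$ and entries $\xi'_o$ on $\mathcal O$, and with weights $\lambda$ and entries $0$ on the remaining rows. It gives $\|\theta_t'-\theta\|_2\le\kappa\zeta$.

Now consider the attack that adds $\xi_o'-\xi_o$ to every measurement of $o$, and adds $\sqrt\lambda\theta_i$ to the $i$-th prior measurement. It moves $\hat\theta_t$ to $\theta_t'$. By the first part of Proposition 1,

$$
\|\hat\theta_t-\theta_t'\|_{V_t}^2\le\lambda\|\theta\|_2^2+\sum_on_o(\xi_o-\xi_o')^2\le2Z . \tag{4}
$$

**Integrability.** For $z\ge0$, the subGaussian tail bound gives

$$
\mathbb P(Z_o>z)\le\sum_{n\ge1}2\exp\Big(-\tfrac12\big(\zeta\sqrt n+\sqrt{2z}\big)^2\Big)\le\frac4{\zeta^2}\,e^{-z-\zeta\sqrt{2z}} .
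$$

Hence

$$
\mathbb E[(1+Z_o)e^{Z_o}]=1+\int_0^\infty(2+z)e^z\,\mathbb P(Z_o>z)\,dz<\infty .
$$

The variables $Z_o$ are independent, and $1+\sum_oZ_o\le\prod_o(1+Z_o)$. Therefore $\mathbb E[(1+Z)e^Z]<\infty$. ∎

### A.3 Proof of Theorem 1

Assume that $\mathcal B$ is nonempty. Write $\Delta=\Delta_{\min}$ and $\ell=\max_a\|x_a\|_2$, and apply Lemma 1 with $\zeta=\Delta/(8\kappa\ell)$.

We condition on all the noise sequences. Then $Z$ is fixed, while the menus and the standardized Gaussian draws of the algorithm keep their joint law. Probabilities for round $t+1$ below are also conditional on the first $t$ rounds.

**Step 1: arms with many pulls.** Let $n_0=\lceil128d(1+Z)/\Delta^2\rceil$ and $\nu=\Delta^2/(32d)$. If $N_a(t)\ge n_0$, then Lemma 1 and (1) give

$$
|\langle\hat\theta_t-\theta,x_a\rangle|\le\frac\Delta8+\sqrt{\frac{2Zd}{N_a(t)}}\le\frac\Delta4 .
$$

The variance of $\langle\tilde\theta_{t+1},x_a\rangle$ is at most $d/N_a(t)$. So, when $N_a(t)\ge n_0$, for either sign,

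$$
\mathbb P\big(\pm\langle\tilde\theta_{t+1}-\theta,x_a\rangle\ge\Delta/2\big)\le e^{-\nu N_a(t)} . \tag{5}
$$

**Step 2: optimal pulls.** Let $r=\sqrt\lambda\,\Delta/(8\ell)$, and suppose that $\|\tilde\theta_{t+1}-\theta_t'\|_{V_t}\le r$. Since $V_t\succeq\lambda I$, we get $\|\tilde\theta_{t+1}-\theta\|_2\le\Delta/(4\ell)$. The pulled arm is then optimal in its menu.

Let $g\sim\mathcal N(0,I_d)$ and $h=V_t^{1/2}(\hat\theta_t-\theta_t')$, so that $\|h\|_2^2\le2Z$. By the symmetry of the ball, the event above has probability

$$
\mathbb P(\|g+h\|_2\le r)=e^{-\|h\|_2^2/2}\,\mathbb E\big[\cosh\langle h,g\rangle\,\mathbb 1\{\|g\|_2\le r\}\big]\ge e^{-Z}\,\mathbb P(\|g\|_2\le r).
$$

Thus, for each fixed menu, every round pulls an optimal arm of that menu with probability at least

$$
p=q\,e^{-Z}\,\mathbb P(\|g\|_2\le r).
$$

**Step 3: counting.** Fix $a\in\mathcal B$. Let $J(t)$ be the total number of pulls of optimal arms in its menu. Let $b_t$ be a most pulled one of these arms, so that $N_{b_t}(t)\ge J(t)/K$.

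Call round $t+1$ *low* if $\langle\tilde\theta_{t+1}-\theta,x_{b_t}\rangle\le-\Delta/2$. By Step 2, for each $j$, the expected number of times $t$ with $J(t)=j$ is at most $1/p$. By (5), the expected number of low rounds over the infinite horizon is at most

$$
\frac1p\Big(Kn_0+\sum_{j\ge0}e^{-\nu j/K}\Big)\le C'(1+Z)e^Z
$$

for a deterministic constant $C'$.

Call round $t+1$ *high* if

$$
N_a(t)\ge n_0+\frac2\nu\log(t+1)\quad\text{and}\quad\langle\tilde\theta_{t+1}-\theta,x_a\rangle\ge\Delta/2 .
$$

By (5), the expected number of high rounds is at most $\sum_{t\ge0}(t+1)^{-2}<2$.

Suppose that $N_a(t)\ge n_0+(2/\nu)\log(t+1)$ and that round $t+1$ is neither low nor high. Then

$$
\langle\tilde\theta_{t+1},x_a\rangle<\mu_a+\Delta/2\le\mu_{b_t}-\Delta/2<\langle\tilde\theta_{t+1},x_{b_t}\rangle,
$$

so $a$ is not pulled. Consequently, for every $T$,

$$
N_a(T)\le\frac2\nu\log T+n_0+1+\#\{\text{low rounds}\}+\#\{\text{high rounds}\}.
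$$

Take $C=2/\nu$, and let $\Xi$ be the sum over $a\in\mathcal B$ of the terms after the first. Its conditional expectation is at most a constant times $(1+Z)e^Z$, which is integrable by Lemma 1. ∎

### A.4 Proof of Proposition 2

We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15). For adapted events, almost surely on the event that the sum of their conditional probabilities diverges, the number of occurrences is asymptotic to that sum.

By Theorem 1, the number of suboptimal pulls is almost surely $O(\log t)$. Lévy's lemma and the second inequality in (2) therefore give, almost surely,

$$
\sum_{s\le t}\Phi(-z_a(s))=O(\log t)\qquad\text{for every }a\in\mathcal B. \tag{6}
$$

We work on a run on which (6) holds and the variable $Z=Z(\zeta)$ of Lemma 1 is finite for every rational $\zeta>0$. Write $w(t)=\|u_a\|_{V_t^{-1}}$, which is nonincreasing in $t$.

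**Consistency.** By Lemma 1, the sequence $\hat\theta_t$ is bounded. If $w(t)$ did not tend to zero, then $z_a(t)$ would be bounded, contradicting (6). Lemma 1 also gives

$$
|\langle\hat\theta_t,u_a\rangle-\Delta_a|\le\kappa\zeta\|u_a\|_2+\sqrt{2Z(\zeta)}\,w(t).
$$

Let $t\to\infty$ and then $\zeta\to0$. We obtain $\langle\hat\theta_t,u_a\rangle\to\Delta_a$, and hence

$$
z_a(t)=(1+o(1))\,\Delta_a/w(t). \tag{7}
$$

**Lower bound at all times.** Suppose that, for some $\eta\in(0,1)$, we have $z_a(t)^2\le2(1-\eta)\log t$ for infinitely many $t$. For these $t$, equation (7) and the monotonicity of $w$ give

$$
z_a(s)^2\le2(1-\eta+o(1))\log t\qquad\text{uniformly in }s\in[t/2,t].
$$

For $z\ge0$ we have $\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$. The sum in (6) is thus at least $t^{\eta-o(1)}$, which is a contradiction.

**Upper bound at pulls.** Fix a rational $\eta>0$. By the first inequality in (2),

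$$
\mathbb P\Big(a_{t+1}=a,\ z_a(t)\ge\sqrt{2(1+\eta)\log t}\Big)\le t^{-1-\eta}.
$$

Almost surely, only finitely many of these events occur. Since $z_a(t)$ is eventually positive, the last claim follows. ∎

## B Details on the asymptotic regret

### B.1 Proof of Lemma 2

In the decomposition $\mathbb R^d=S^\perp\oplus S$, write

$$
V_t=\begin{pmatrix}A_t&B_t\\B_t^\top&\bar V_t\end{pmatrix}.
$$

The matrices of the optimal arms vanish on $S$, and their sum is positive definite on $S^\perp$. Hence the smallest eigenvalue of $A_t$ is $\Omega(t)$, while $\|B_t\|=O(\log t)$ and $\bar V_t\succeq\lambda I$.

For a fixed vector $u=(u_\perp,\bar u)$, block inversion gives

$$
u^\top V_t^{-1}u=\bar u^\top\bar V_t^{-1}\bar u+w^\top\big(A_t-B_t\bar V_t^{-1}B_t^\top\big)^{-1}w,\qquad w=u_\perp-B_t\bar V_t^{-1}\bar u .
$$

We have $\|w\|_2=O(\log t)$, so the last term is $O(t^{-1}\log^2t)$. It is absent if $S^\perp=\{0\}$.

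The feature of an optimal arm $b$ lies in the range of $H_b$, so $\bar u_a=-\bar x_a$. Finally,

$$
\bar x_a^\top\bar V_t^{-1}\bar x_a=\operatorname{tr}(\bar V_t^{-1}\bar H_a). \tag{8}
$$

Under bandit feedback, this holds because $\bar H_a=\bar x_a\bar x_a^\top$. Under semi-bandit feedback, $S$ is a coordinate subspace, $\bar H_a=\operatorname{diag}(\bar x_a)$, and $\bar V_t$ is diagonal. ∎

### B.2 Proof of Lemma 3

Let $L=\log T$, and define

$$
D_t=\log\det\bar V_t-\log\det M^*,\qquad\rho_T=\frac{U_T}{\beta kL},\qquad\delta_T=\log\det M^*-\log\det M(\pi_T)\ge0 .
$$

**Step 1: a lower bound on the determinant.** Average (B1) over any design in $\Pi^*$. This gives

$$
\operatorname{tr}(\bar V_t^{-1}M^*)\le\frac{1+o(1)}{\beta\log t}.
$$

In particular, the smallest eigenvalue of $\bar V_t$ tends to infinity, and so does $U_t$. The $k$ eigenvalues of $\bar V_t^{-1}M^*$ are positive, and the inequality of arithmetic and geometric means yields

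$$
D_t\ge k\log(\beta k\log t)-o(1). \tag{9}
$$

**Step 2: the final determinant.** We have $\bar V_T-\lambda I=U_TM(\pi_T)$. Since all eigenvalues of $\bar V_T$ diverge, subtracting $\lambda I$ changes its log-determinant by $o(1)$. Thus

$$
D_T=k\log(\beta kL)+k\log\rho_T-\delta_T+o(1). \tag{10}
$$

**Step 3: the increments.** An optimal pull changes neither $D_t$ nor $U_t$. If $a_{t+1}=a\in\mathcal B$, then by (B2),

$$
D_{t+1}-D_t=\log\det\big(I+\bar V_t^{-1/2}\bar H_a\bar V_t^{-1/2}\big)=(1+o(1))\frac{\Delta_a^2}{\beta\log(t+1)} .
$$

Here we used that $\log\det(I+A)=(1+o(1))\operatorname{tr}A$ when $A\succeq0$ and $\operatorname{tr}A\to0$. Since $U_T\to\infty$, any finite number of rounds is negligible. Summing over the rounds gives

$$
(1+o(1))\frac{U_T}\beta=\sum_{t=2}^T(D_t-D_{t-1})\log t=\int_0^L\big(D_T-D_{\lfloor e^s\rfloor}\big)\,ds . \tag{11}
$$

The second equality follows by writing $\log t=\int_0^L\mathbb 1\{e^s<t\}\,ds$.

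**Step 4: conclusion.** By (9),

$$
\int_0^LD_{\lfloor e^s\rfloor}\,ds\ge\int_0^Lk\log(\beta ks)\,ds-o(L)=kL\big(\log(\beta kL)-1\big)-o(L).
$$

Substitute this and (10) into (11), and divide by $kL$. We obtain

$$
(1+o(1))\,\rho_T\le1+\log\rho_T-\frac{\delta_T}k+o(1).
$$

This inequality shows that $\rho_T$ is bounded. It can therefore be rewritten as

$$
(\rho_T-1-\log\rho_T)+\frac{\delta_T}k\le o(1).
$$

Both terms on the left are nonnegative, so $\rho_T\to1$ and $\delta_T\to0$. The simplex is compact and $\det M(\pi)$ is continuous. Hence every limit point of $\pi_T$ lies in $\Pi^*$. ∎

### B.3 Proof of Theorem 2

By Theorem 1 and the strong law of large numbers for the menus, the hypotheses of Lemma 2 hold almost surely. Proposition 2, equation (7) and Lemma 2 then show that the run is almost surely $2$-balanced.

Lemma 3 gives $U_T/\log T\to2k$ and $\operatorname{dist}(\pi_T,\Pi^*)\to0$. Since $M(\pi)=M^*$ on $\Pi^*$, we also get $\bar V_T/\log T\to2kM^*$. Moreover, almost surely,

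$$
\frac{N_a(T)}{\log T}=\frac{2k\,\pi_T(a)}{\Delta_a^2}+o(1),\qquad\frac1{\log T}\sum_{t=1}^T\Delta_{a_t}=c(\pi_T)+o(1).
$$

The distance of the last quantity from the interval $[\min_{\Pi^*}c,\max_{\Pi^*}c]$ therefore tends to zero.

For $T\ge3$ and $a\in\mathcal B$, Theorem 1 gives $N_a(T)/\log T\le C+\Xi$. All the claims about $L^1$ convergence and about $R(T)$ follow by dominated convergence. ∎

### B.4 Proof of Proposition 3

Fix which arms are optimal, and fix their features. This determines $S$. Outside a null set, the optimal arms have nonzero means, so $\theta\notin S$. Each suboptimal feature ranges over an open half-space, and we give these features independent, everywhere positive densities on their half-spaces.

Since $\theta\notin S$, the affine map $x_a\mapsto(\bar x_a,\Delta_a)$ is onto $S\times\mathbb R$. The points $y_a=\bar x_a/\Delta_a$ are therefore independent and have densities on $S$. Note that $Y_a=y_ay_a^\top$.

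Let $n=k(k+1)/2$. The $n$ quadratic monomials on $S$, together with the constant $1$, are linearly independent functions. The determinants that test independence of their evaluations are thus nonzero polynomials in the points. So, almost surely:

* no $n+1$ of the points satisfy a common equation $y^\top Qy=k$;
* any $n$ or fewer of the matrices $y_ay_a^\top$ are linearly independent.

By (3), every optimal design is supported on the arms with $y_a^\top(M^*)^{-1}y_a=k$. There are at most $n$ such arms, and their matrices are linearly independent. The equation $M(\pi)=M^*$ therefore determines $\pi$. ∎

### B.5 Proof of Theorem 3

We may assume that the first limit inferior is finite. Pass to a subsequence that attains it and on which $\mathbb EN_a(T)/\log T\to\alpha_a<\infty$ for every $a\in\mathcal B$. Let $G=\sum_{a\in\mathcal B}\alpha_a\bar H_a$. We claim that, for $a\in\mathcal B$ and $v\in S$,

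$$
\langle v,\bar x_a\rangle>\Delta_a\quad\Longrightarrow\quad v^\top Gv\ge2. \tag{12}
$$

Replacing $\theta$ by $\theta+v$ leaves the measurements of the originally optimal arms unchanged, and it makes $b(a)$ suboptimal. By the chain rule, the relative entropy from the law of the run under $\theta$ to its law under $\theta+v$ is

$$
\mathrm{KL}=\big(\tfrac12v^\top Gv+o(1)\big)\log T .
$$

Let $E=\{N_{b(a)}(T)\le qT/2\}$. The menu of $a$ appears at least $3qT/4$ times, except with exponentially small probability. Consistency and Markov's inequality therefore give

$$
\mathbb P_\theta(E)+\mathbb P_{\theta+v}(E^c)\le T^{-1+o(1)}.
$$

By the Bretagnolle–Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}}$. This proves (12).

Next we show that $G$ is invertible. Suppose that $Gv=0$ for some nonzero $v\in S$. Under semi-bandit feedback, $G$ is diagonal, so we can take $v$ to be a basis vector. In both models, since $\mathcal O$ spans $\mathbb R^d$, some $a\in\mathcal B$ has $\langle v,\bar x_a\rangle\ne0$. A suitable multiple of $v$ then contradicts (12).

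If $\bar x_a\ne0$, apply (12) to $v=(1+\eta)\Delta_aG^{-1}\bar x_a/\|\bar x_a\|_{G^{-1}}^2$ and let $\eta\downarrow0$. Using the identity (8) with $G$ in place of $\bar V_t$, we get

$$
\Delta_a^2\ge2\|\bar x_a\|_{G^{-1}}^2=2\operatorname{tr}(G^{-1}\bar H_a).
$$

This also holds when $\bar x_a=0$. Multiplying by $\alpha_a$ and summing gives

$$
\sum_{a\in\mathcal B}\alpha_a\Delta_a^2\ge2\operatorname{tr}(G^{-1}G)=2k .
$$

The second statement follows from $\mathbb E\,U_T\le\Delta_{\max}R(T)$. ∎

### B.6 Proof of Theorem 4

Apply the first inequality in (4) with $\zeta=0$, so that $\theta'_t=\theta$. Together with the law of the iterated logarithm, it gives, almost surely,

$$
\|\hat\theta_t-\theta\|_{V_t}^2\le\lambda\|\theta\|_2^2+\sum_on_o\xi_o(n_o)^2=O(\log\log t).
$$

Write $s_a(t)=\sqrt{\beta\log t}\,\|x_a\|_{V_t^{-1}}$. The index of every arm $a$ is then $\mu_a+(1+o(1))s_a(t)$.

Eventually, the index of each optimal arm is at least its mean. A pull of $a\in\mathcal B$ in round $t+1$ therefore requires

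$$
s_a(t)\ge(1-o(1))\Delta_a . \tag{13}
$$

By (1), this gives $N_a(t)=O(\log t)$. Hence, for each optimal arm $b$, the ratio $N_b(t)/t$ tends to the probability of its menu, and its index tends to $\mu_b$.

Suppose that $s_a(t)\ge(1+\eta)\Delta_a$ for some $\eta>0$ and infinitely many $t$. The norm $\|x_a\|_{V_t^{-1}}$ is nonincreasing. So, for large such $t$, the index of $a$ exceeds that of $b(a)$ throughout $[t/2,t]$. This contradicts the convergence of $N_{b(a)}(t)/t$ to a positive limit. Thus $\limsup s_a(t)\le\Delta_a$.

Together with (13) and Lemma 2, this shows that the run is $\beta$-balanced. Lemma 3 completes the proof. ∎

### B.7 Proof of Theorem 5

Let $H^*$ be the average of the matrices $H_b$ of the optimal arms, weighted by the probabilities of their menus. Define the deterministic block-diagonal matrix $\Gamma_T$ to be $TH^*$ on $S^\perp$ and $2k\log T\cdot M^*$ on $S$.

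By Theorems 1 and 2, almost surely,

$$
\Gamma_T^{-1/2}V_T\Gamma_T^{-1/2}\to I. \tag{14}
$$

Indeed, the diagonal blocks converge to identity matrices, and the off-diagonal block is $O(\log T/\sqrt{T\log T})$.

Let $m_T$ be the sum, over all measurements in the first $T$ rounds, of the noise times the measured vector. Given the past and $a_t$, its $t$-th increment is $\mathcal N(0,H_{a_t})$. Thus $m_T$ is a martingale with predictable covariance $V_T-\lambda I$.

By (14), the predictable covariance of $\Gamma_T^{-1/2}m_T$ tends to $I$. The sum of the conditional fourth moments of its increments is at most

$$
3\max_a\operatorname{tr}(\Gamma_T^{-1}H_a)\cdot\operatorname{tr}(\Gamma_T^{-1}V_T)\to0,
$$

which implies the conditional Lindeberg condition. These are the two hypotheses of the martingale central limit theorem with a constant limiting variance (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it). Applying it in each fixed direction gives $\Gamma_T^{-1/2}m_T\Rightarrow\mathcal N(0,I)$.

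Since $\hat\theta_T-\theta=V_T^{-1}(m_T-\lambda\theta)$, equation (14) yields

$$
\Gamma_T^{1/2}(\hat\theta_T-\theta)\Rightarrow\mathcal N(0,I).
$$

The first claim follows from (14). The second statistic equals, up to a factor tending to one, the inner product of this vector with the deterministic unit vector $\Gamma_T^{-1/2}v/\|\Gamma_T^{-1/2}v\|_2$. Every subsequence has a further subsequence on which these unit vectors converge, and along it the limit is $\mathcal N(0,1)$. ∎
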